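# A Hankel Singular Value Formula for Distributionally Robust Regret Under Schatten-Norm Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon, linear-quadratic regret minimization when the disturbance covariance is only known to lie in a Schatten $p$-norm ball. For $p=\infty$ and $p=1$, the optimal regret per unit radius is given by the classical $H_2$ and Nehari–Arveson formulas. We give a formula for every $p$, an alternating sum of powers of Hankel singular values. The optimal regret per unit radius lies between $1/4$ and $9$ times this quantity for every order, system and horizon, and the constant $1/4$ is best possible. This extends Arveson's distance formula, up to absolute constants, to all Schatten norms of order at least two. No exact formula in these singular values exists. For time-separable costs, the formula can be evaluated in time linear in the horizon.

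## 1. Introduction

A causal controller must act before future disturbances are revealed. Its regret is the cost it incurs beyond that of a clairvoyant controller, and the smallest achievable regret is a performance limit of the plant. For white noise, this limit is a squared Frobenius norm. For disturbances of bounded energy (Sabag et al., 2021; Goel and Hassibi, 2023), it is the squared norm of a Hankel operator, by the theorems of Nehari (1957) and Arveson (1975).

Distributionally robust formulations lie between these two models (Al Taha et al., 2023; Kargin et al., 2024). Al Taha and Bitar (2025) confine the covariance to a Schatten $p$-norm ball and show that this regularizes the controller in the dual Schatten $q$-norm. They identify the regularizers for $p=\infty$ and $p=1$ with the two classical problems. For every other order, including the Frobenius ball that performs well in their experiments, the performance limit is described only by a convex program. We ask whether it, too, can be read off from Hankel singular values.

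The closest earlier results are of three kinds.

- The $L^p$ versions of Nehari's theorem relate the distance to the norm of a Hankel operator between different Hardy spaces (Baratchart and Seyfert, 2002; Baratchart et al., 2009). That norm is again the value of an optimization problem.
- Triangular truncation gives an explicit estimate (Gohberg and Krein, 1970). Even with the sharp constant of Long (2026), which extends that of Hollenbeck and Verbitsky (2000), it leaves a gap of order $q^2$.
- For scalar symbols, alternating sums of singular values of a Hankel operator and its shift are conserved quantities of the cubic Szegő equation. The sums of squares and fourth powers are the $L^2$ and $L^4$ energies of the symbol (Gérard and Grellier, 2017; see also Gérard and Pushnitski, 2023).

**Main Contributions:** We show that time-varying versions of these alternating sums determine the optimal regret per unit radius up to absolute constants, uniformly in $p$, and we find the sharp lower constant. To our knowledge, no explicit estimate that is uniform in both the order and the dimension was available. We also give a recursion for the formula. Finally, we estimate the full minimax value, with mean uncertainty and a nominal covariance, whenever the ambiguity set contains white noise.

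**Paper Organization:** Sec. 2 states the problem and Sec. 3 the formula. Sec. 4 gives consequences for control design, Sec. 5 gives examples, and Sec. 6 concludes. The supplementary material contains the proofs (App. A) and the extremal construction (App. B).

**Notation and Terminology:** We write $s_i(X)$ for the singular values of a matrix or compact operator, $\|X\|_r$ for its Schatten $r$-norm, and $|X|:=(X^*X)^{1/2}$. Throughout, $1/p+1/q=1$. For a scalar $a$, we set $(a)_+:=\max\{a,0\}$.

## 2. Problem Formulation

The plant is
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=0,\dots,T-1,$$
with perfectly observed state $x_t\in\mathbb R^{n_x}$ and input $u_t\in\mathbb R^{n_u}$. Put $u:=(u_0,\dots,u_{T-1})\in\mathbb R^m$ and $w:=(x_0,w_0,\dots,w_{T-1})\in\mathbb R^n$, and write the state trajectory as $x=Fu+Gw$. The cost is $x^\top Qx+u^\top Ru$, where $Q\succeq0$ and $R\succ0$.

With $D:=R+F^\top QF$, the clairvoyant gain is $K^o:=-D^{-1}F^\top QG$, and the regret of $u$ is $(u-K^ow)^\top D(u-K^ow)$. Let $\mathcal L$ be the space of causal gains, under which $u_t$ depends only on $x_0,w_0,\dots,w_{t-1}$.

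### 2.1. Distributionally Robust Regret

The ambiguity set contains the distributions whose mean and covariance satisfy $\|\mu-\widehat\mu\|_2^2\le r_1$ and $\|\Sigma-\widehat\Sigma\|_p\le r_2$. Al Taha and Bitar (2025, Theorem 2) show that the minimax expected regret over causal affine policies is $f^\star:=\min_{K\in\mathcal L}f(K)$, where
$$f(K):=\operatorname{Tr}\big(\widehat\Sigma C(K)\big)+r_1\|C(K)\|_\infty+r_2\|C(K)\|_q$$
and $C(K):=(K-K^o)^\top D(K-K^o)$. We study the *optimal regret per unit radius*
$$d_q:=\min_{K\in\mathcal L}\|C(K)\|_q .$$
Hölder's inequality gives $r_2d_q\le f^\star\le(r_2+r_1+\|\widehat\Sigma\|_p)d_q$. In particular, $f^\star/r_2\to d_q$ as $r_2\to\infty$.

### 2.2. Hankel Blocks

Factor $D=U^\top U$ with $U$ block lower triangular, and set $M:=UK^o$. Since $U\mathcal L=\mathcal L$,
$$d_q=\min_{X\in M+\mathcal L}\|X\|_{2q}^2. \tag{1}$$
Let $E_t$ be the coordinate projection onto $u_t$, and let $E_{\le t}:=\sum_{s\le t}E_s$. Let $\Pi_t$ be the coordinate projection onto $(w_t,\dots,w_{T-1})$. The *noncausal part* of a matrix $X$ is $X_+:=\sum_tE_tX\Pi_t$, and $X\in M+\mathcal L$ exactly when $X_+=M_+$.

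**Definition 1 (Alternating Hankel sum).** Let $H_t:=E_{\le t}M\Pi_t$ and $\widetilde H_t:=E_{\le t-1}M\Pi_t$. For $1\le q<\infty$, define
$$h_q:=\Big(\sum_{t=0}^{T-1}\big(\|H_t\|_{2q}^{2q}-\|\widetilde H_t\|_{2q}^{2q}\big)\Big)^{1/q},$$
and let $h_\infty:=\max_t\|H_t\|_\infty^2$.

Each summand is nonnegative, because $H_t^\top H_t\succeq\widetilde H_t^\top\widetilde H_t$. The factor $U$ is unique up to a block-diagonal orthogonal matrix, so $h_q$ does not depend on its choice.

## 3. Distance Formula

### 3.1. Estimating the Optimal Regret

**Theorem 1.** For every system, cost, horizon and $q\in[1,\infty]$,
$$\tfrac14\,h_q\ \le\ d_q\ \le\ 9\,h_q. \tag{2}$$
The following refinements hold.

1. *Endpoints:* $d_1=h_1$ and $d_\infty=h_\infty$.
2. *Orders $p\ge2$:* If $q\le2$, then $d_q\le h_q$.
3. *Sharp lower constant:* If $q$ is an integer, then $d_q\ge4^{-1/p}h_q$, and no larger constant is valid for all systems. Hence $1/4$ cannot be improved in (2).

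The endpoint identities are classical, the second being Arveson's formula. For the Frobenius ball, the theorem gives $\frac12h_2\le d_2\le h_2$. Both constants are sharp, since $d_q=h_q$ when $T=1$.

The proof applies to an arbitrary matrix $M$. By (1), it therefore estimates the distance from any matrix to the block-triangular matrices in every Schatten norm of order at least two.

For comparison, the controller that is optimal for white noise corresponds to $X=M_+$. It yields
$$\sin^2\!\big(\tfrac{\pi}{2q}\big)\,\|M_+\|_{2q}^2\le d_q\le\|M_+\|_{2q}^2 .$$
This interval is narrower than (2) for small $q$, but the ratio of its endpoints grows like $q^2$. The robust regret optimal controller yields $h_\infty\le d_q\le m^{1/q}h_\infty$, whose gap grows with the horizon.

### 3.2. Outline of the Argument

We insert the rows of $H_t$ and delete its columns continuously. This turns $h_q^q$ into a spectral moment of one self-adjoint operator $\mathcal H$. The lower bound then follows by repeated triangular truncation.

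The upper bound rests on an identity of Gohberg–Semencul type, which expresses powers of the Hankel blocks through the iterates $Y_j$ of $\mathcal H$. The identity also shows that the generating function of these iterates is an isometry. A Landau–Kolmogorov argument then bounds every $Y_j$ with $j\le q$ in terms of $h_q$. Substituting back controls a power of order $q$ of the Hankel blocks, with a loss exponential in $q$. Taking the corresponding root leaves an absolute constant.

## 4. Consequences for Control Design

### 4.1. Recursive Evaluation

Suppose that $Q$ and $R$ are block diagonal, with blocks $Q_t$ and $R_t$. Starting from $S_T=Q_T$, run the Riccati recursion
$$D_t=R_t+B_t^\top S_{t+1}B_t,\qquad L_t=D_t^{-1}B_t^\top S_{t+1}A_t,$$
$$\bar A_t=A_t-B_tL_t,\qquad S_t=Q_t+A_t^\top S_{t+1}\bar A_t .$$
Starting from $V_{-1}=0$ and $O_{T-1}=S_T^2$, define
$$\widetilde V_t=\bar A_tV_{t-1}\bar A_t^\top,\qquad V_t=\widetilde V_t+B_tD_t^{-1}B_t^\top,\qquad O_{t-1}=S_t^2+\bar A_t^\top O_t\bar A_t .$$

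**Theorem 2.** The nonzero squared singular values of $H_t$ and $\widetilde H_t$ are the nonzero eigenvalues of $O_tV_t$ and $O_t\widetilde V_t$, respectively. Hence
$$h_q^q=\sum_{t=0}^{T-1}\sum_{i=1}^{n_x}\big(\lambda_i(O_tV_t)^q-\lambda_i(O_t\widetilde V_t)^q\big).$$

This is the usual Gramian computation of Hankel singular values. Combined with Theorem 1, it estimates $d_q$ for all orders at once from $2T$ eigenvalue problems of size $n_x$.

### 4.2. Ambiguity Sets That Contain White Noise

To estimate $f^\star$, we need one gain that is nearly optimal for all three terms of $f$. Simultaneous triangular approximation in two norms is due to Kaftal et al. (1992) and Pisier (1992). We pass to all Schatten norms by the decomposition that underlies $K$-divisibility (Brudnyi and Krugljak, 1991), and claim no novelty for that step.

**Theorem 3.** There is a gain $\bar K\in\mathcal L$, depending only on the system and cost, such that $\|C(\bar K)\|_q\le49\,d_q$ for all $q\in[1,\infty]$. If $\|\widehat\Sigma-\sigma^2I\|_p\le r_2$ for some $\sigma\ge0$, then $f(\bar K)\le147f^\star$ and
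$$\tfrac18\Psi\le f^\star\le882\,\Psi,\qquad\text{where }\ \Psi:=\sigma^2h_1+r_1h_\infty+r_2h_q .$$

These constants have not been optimized. They show that $\Psi$ captures the dependence of the minimax value on the plant, the horizon, both radii and the order.

## 5. Examples

### 5.1. A Scalar Plant

Take a scalar time-invariant plant whose terminal weight is the stabilizing Riccati solution $S$. Let $\bar A\in(-1,1)$ be the closed-loop pole. The recursions in Theorem 2 are then geometric sums, and
$$\lim_{T\to\infty}\frac{h_q^q}{T}=\lambda^q\big(1-|\bar A|^{2q}\big),\qquad \lambda:=\frac{B^2S^2}{(R+B^2S)(1-\bar A^2)^2}.$$
For long horizons, $d_q$ is therefore within absolute constants of $\lambda\,[T(1-|\bar A|^{2q})]^{1/q}$.

### 5.2. No Exact Formula Exists

Let $T=n_x=n_u=2$, $A_t=0$ and $B_t=I$. Let $Q=\operatorname{diag}(0,N)$ and $R=4I-N$, where
$$N=\begin{bmatrix}\operatorname{diag}(1,2)&I\\ I&N_1\end{bmatrix},\qquad N_1\in\{\operatorname{diag}(1,2),\ \operatorname{diag}(2,1)\}.$$
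Then $M=-\frac12[\,0\ \ N\,]$. Every $H_t$ and $\widetilde H_t$ has the same singular values for both choices of $N_1$.

Averaging over a sign change of one coordinate shows that an optimal gain treats the two coordinates separately. Expanding $\big\|\left[\begin{smallmatrix}a&1\\ z&c\end{smallmatrix}\right]\big\|_4^4$ shows that $16d_2^2$ equals a common constant plus
$$\sum_{(a,c)}\min_z\big\{z^4+2(a^2+c^2)z^2+4acz\big\}.$$
For the first choice, the pairs $(a,c)$ are $(1,1)$ and $(2,2)$, and taking $z=-\frac12$ bounds the sum above by $-39/8$. For the second, they are $(1,2)$ and $(2,1)$, and dropping $z^4$ bounds it below by $-16/5$. Thus these singular values do not determine $d_2$ exactly.

## 6. Conclusion

Under Schatten-norm ambiguity, the optimal regret per unit radius equals an alternating sum of Hankel singular values up to absolute constants, and the lower constant is sharp. We have not determined the best upper constant for $q>2$. A comparable formula for ambiguity sets far from white noise also remains open.

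# Supplementary Material

## Appendix A. Deferred Proofs

### A.1. Preliminaries

Label the rows and columns of a matrix, or the two variables of a Hilbert–Schmidt kernel, by times. A *triangular truncation* $\Delta$ keeps the entries whose row is later than their column, or those whose row is earlier, and sets the others to zero. We use
$$\|\Delta Y\|_r\le\tau_r\|Y\|_r,\qquad\tau_r:=\csc(\pi/r),\quad2\le r<\infty. \tag{3}$$

For the lower-triangular part of a complex square matrix, (3) is due to Long (2026, Theorem 1.1 and Corollary 8.10). Block patterns follow by inserting zero rows and columns. Kernels follow by piecewise-constant approximation in Hilbert–Schmidt norm. The sharp value of $\tau_r$ affects only our numerical constants: the classical bound $O(r)$ of Gohberg and Krein (1970) already gives (2) with some absolute constants, by the same proof.

**Lemma 4.** Let $\mathcal B$ be a bounded positive semidefinite operator on the range of a triangular truncation $\Delta$, with the Hilbert–Schmidt inner product. Suppose that $\|\mathcal BY\|_2\le c\|Y\|_r$ on this range, where $2\le r<\infty$. If $0<\vartheta<1$ and $\frac1s=\frac{1-\vartheta}2+\frac\vartheta r$, then $\|\mathcal B^\vartheta Y\|_2\le(c\tau_r)^\vartheta\|Y\|_s$ on this range.

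*Proof.* Let $Y=V|Y|$ be any finite-rank operator with $\|Y\|_s=1$. Apply the three-lines theorem to
$$z\mapsto\mathcal B^z\Delta\big(V|Y|^{s((1-z)/2+z/r)}\big),$$
with the convention $0^z=0$. Its Hilbert–Schmidt norm is at most $1$ on $\operatorname{Re}z=0$ and at most $c\tau_r$ on $\operatorname{Re}z=1$. Hence $\|\mathcal B^\vartheta\Delta Y\|_2\le(c\tau_r)^\vartheta$. Conclude by density. ∎

For $r>2$, put $d\nu_r(\gamma):=\frac12r(r-1)(r-2)\gamma^{r-3}\,d\gamma$. A beta integral gives
$$\int_0^\infty(v-\gamma)_+^2\,d\nu_r(\gamma)=v^r\qquad(v\ge0). \tag{4}$$
Since $s_i(Y)\le\|Y'\|_\infty+s_i(Y-Y')$, we also have
$$\|Y'\|_\infty\le\gamma\quad\Longrightarrow\quad\sum_i(s_i(Y)-\gamma)_+^2\le\|Y-Y'\|_2^2. \tag{5}$$

### A.2. A Continuous Model of the Hankel Blocks

Fix $1<q<\infty$ and $X\in M+\mathcal L$. List the $m+n$ scalar coordinates in the order $x_0,u_0,w_0,u_1,\dots,u_{T-1},w_{T-1}$. Assign to the $i$th coordinate the subinterval $(i-1,i)$ of $\Omega:=(0,m+n)$.

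Let $\Omega_u$ be the union of the input intervals and $\Omega_w$ the union of the others. Let $\chi_u,\chi_w$ denote multiplication by their indicators, and put $\Theta:=\chi_u-\chi_w$. Let $\iota_u:\mathbb C^m\to L^2(\Omega)$ and $\iota_w:\mathbb C^n\to L^2(\Omega)$ be the isometries that send each coordinate vector to the indicator of its interval. Define
$$Z:=\iota_uX\iota_w^*+\iota_wX^\top\iota_u^*,\qquad W(\theta):=\big(\Omega_u\cap(0,\theta)\big)\cup\big(\Omega_w\cap(\theta,m+n)\big).$$

Let $Z_\theta$ be the compression of $Z$ to $L^2(W(\theta))$, extended by zero. At the right endpoint $\theta_t$ of the intervals of $u_t$, we have $Z_{\theta_t}=\iota_uH_t\iota_w^*+\iota_wH_t^\top\iota_u^*$. At their left endpoint, the same holds with $\widetilde H_t$ in place of $H_t$.

Let $\mathcal V$ be the space of kernels $Y\in L^2(\Omega^2)$ for which $Y(\theta,\cdot)$ is supported in $W(\theta)$, and let $\Pi_{\mathcal V}$ be the orthogonal projection onto it. We identify kernels with integral operators. Define a bounded self-adjoint operator on $\mathcal V$ by
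$$(\mathcal HY)(\theta,\cdot):=Z_\theta Y(\theta,\cdot),\qquad\text{that is,}\qquad\mathcal HY=\Pi_{\mathcal V}(YZ).$$
It commutes with left multiplication by $\chi_u$ and $\chi_w$. Set $Y_0:=I$, $Y_1:=\Pi_{\mathcal V}(Z)$ and $Y_j:=\mathcal H^{j-1}Y_1$.

**Lemma 5.** For $\chi\in\{\chi_u,\chi_w\}$, we have $h_q^q=q\,\big\||\mathcal H|^{q-1}\chi Y_1\big\|_2^2$.

*Proof.* Let $\varphi(\theta):=\frac12\operatorname{Tr}|Z_\theta|^{2q}$. On an input interval $(i-1,i)$, the function $y:=Y_1(\theta,\cdot)$ does not depend on $\theta$, and
$$\chi_wZ_\theta^2=\chi_wZ_{i-1}^2+(\theta-i+1)\,yy^*.$$
Since $\varphi(\theta)=\operatorname{Tr}(\chi_wZ_\theta^2)^q$, it follows that $\varphi'(\theta)=q\||Z_\theta|^{q-1}Y_1(\theta,\cdot)\|^2$ there. On a disturbance interval, the same argument applied to $\chi_uZ_\theta^2$ gives this expression with the opposite sign.

The total increase of $\varphi$ over $\Omega_u$ is $h_q^q$. Since $\varphi(0)=\varphi(m+n)=0$, its total decrease over $\Omega_w$ is the same. ∎

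**Lemma 6.** Let $\mathbf 1_\theta$ denote multiplication by the indicator of $(0,\theta)$. For every integer $b\ge1$,
$$Z_\theta^b=\sum_{j=0}^bY_j^*\,\mathbf 1_\theta\Theta\,Y_{b-j}. \tag{6}$$
Moreover, $\mathcal E(\sigma):=I+i\sigma(1-i\sigma\mathcal H)^{-1}Y_1$ is an isometry of $L^2(\Omega)$ for every real $\sigma$.

*Proof.* The kernels of both sides of (6) are integrals of $\prod_{k=1}^bZ(\eta_{k-1},\eta_k)$ over paths $(\eta_0,\dots,\eta_b)$, with different weights. Only paths that alternate between $\Omega_u$ and $\Omega_w$ contribute. We may assume that their points are distinct and differ from $\theta$.

Let $\eta'$ be the largest point of the path in $\Omega_u$, and $\eta''$ its smallest point in $\Omega_w$. The weight on the left is the indicator that the path lies in $W(\theta)$, namely
$$\mathbb 1[\eta'<\theta<\eta'']=\mathbb 1[\eta'<\eta'']\big(\mathbb 1[\eta'<\theta]-\mathbb 1[\eta''<\theta]\big).$$
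The $j$th term on the right has weight $\Theta(\eta_j)\mathbb 1[\eta_j<\theta]$ times the indicator that all other points lie in $W(\eta_j)$. That event occurs exactly when $\eta'<\eta''$ and $\eta_j\in\{\eta',\eta''\}$. The weights therefore agree, which proves (6).

Now take $\theta=m+n$, so that $Z_\theta=0$. Since $\Theta Y_j\Theta=(-1)^jY_j$, we obtain $\sum_{j=0}^b(-1)^jY_j^*Y_{b-j}=0$ for all $b\ge1$. For small $\sigma$, we have $\mathcal E(\sigma)=\sum_j(i\sigma)^jY_j$, and hence $\mathcal E(\sigma)^*\mathcal E(\sigma)=I$. As $\mathcal H$ is self-adjoint, $\mathcal E$ is real analytic on $\mathbb R$. The identity therefore holds for all real $\sigma$. ∎

**Lemma 7.** Define $\omega\ge0$ by $\omega^{2q}:=4\,\Gamma(q)\Gamma(q+1)\,h_q^q$. For $\chi\in\{\chi_u,\chi_w\}$ and integers $1\le j\le q$,
$$\|\chi Y_j\|_{2q/j}\le\omega^j/j!\,.$$

*Proof.* The case $j=q$ follows from Lemma 5, so assume $r:=2q/j>2$. Let $\rho$ be the spectral measure of $\mathcal H$ at $\chi Y_1$. By Lemma 5, $\int|x|^{2q-2}d\rho=h_q^q/q$.

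**(Step 1) A bounded approximant.** We use the triangle wave from the classical proof of Bernstein's inequality (Boas, 1954). Given $\gamma>0$, choose $\beta>0$ with $\beta^j/j!=\gamma$, and put
$$\psi(y):=\frac{8\beta}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi y}{2\beta}.$$
This function is odd and $1$-Lipschitz, and equals $y$ on $[-\beta,\beta]$. The absolute values of its Fourier coefficients sum to $\beta$. Its Fejér means $\psi_N$ are odd and $1$-Lipschitz, converge uniformly to $\psi$, and satisfy $\psi_N'(0)\to1$.

Write $\psi_N(y)^j/j!=\sum_lc_le^{i\sigma_ly}$. Then $\sum_l|c_l|\le\gamma$ and $\sum_lc_l=0$. Consequently,
$$\sum_lc_l\,\chi\mathcal E(\sigma_l)=g_N(\mathcal H)\chi Y_1,\qquad g_N(x):=\sum_l\frac{i\sigma_lc_l}{1-i\sigma_lx}=\frac1{j!\,x}\int_0^\infty e^{-s}\psi_N(sx)^j\,ds .$$
By Lemma 6, this operator has operator norm at most $\gamma$.

We have $|g_N(x)|\le|x|^{j-1}$, and $g_N$ converges pointwise to a function $g^\gamma$. For $x\ne0$, the limit is the same integral with $\psi$ in place of $\psi_N$. At $x=0$, it agrees with the polynomial $x^{j-1}$. Dominated convergence gives convergence in Hilbert–Schmidt norm, so $\|g^\gamma(\mathcal H)\chi Y_1\|_\infty\le\gamma$.

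**(Step 2) The error.** For $y\ge\beta$,
$$|y^j-\psi(y)^j|\le(y^j-\beta^j)+j\beta^{j-1}(y-\beta)\le2(y^j-\beta^j).$$
Using parity and $x^j=\int_0^\infty e^{-s}(sx)^j\,ds/j!$, we obtain
$$|x^j-xg^\gamma(x)|\le2\int_0^\infty e^{-s}\Big(\frac{|sx|^j}{j!}-\gamma\Big)_+ds .$$
By Minkowski's inequality and (4), the $L^2(d\nu_r(\gamma))$ norm of the left side is at most $2\Gamma(q+1)|x|^q/(j!)^{r/2}$. Now (4) and (5) give
$$\|\chi Y_j\|_r^r\le\iint|x^{j-1}-g^\gamma(x)|^2\,d\nu_r(\gamma)\,d\rho(x)\le\frac{4\Gamma(q+1)^2}{(j!)^r}\cdot\frac{h_q^q}{q}=\frac{\omega^{2q}}{(j!)^r}.\qquad∎$$

### A.3. Proof of Theorem 1

For $q=1$, both quantities equal $\|M_+\|_2^2$. For $q=\infty$, Arveson's formula states that $\min_{X\in M+\mathcal L}\|X\|_\infty=\max_t\|H_t\|_\infty$. Assume from now on that $1<q<\infty$.

***Proof of the lower bounds.*** Let $X$ attain the minimum in (1). Write $q=k+\alpha$ with $k=\lfloor q\rfloor$.

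The kernels in $\mathcal V$ supported on $\Omega_u\times\Omega_u$ form the range of a triangular truncation, as do those supported on $\Omega_u\times\Omega_w$. The operator $\mathcal H$ interchanges these two subspaces, and $|\mathcal H|$ preserves each. On either one, right multiplication by $Z$ involves a single copy of $X$. Hölder's inequality and (3) give, by induction,
$$\|\chi_uY_k\|_{2q/k}\le\|X\|_{2q}^k\prod_{j=1}^k\tau_{2q/j}.$$

On either subspace, $\||\mathcal H|Y\|_2=\|\mathcal HY\|_2\le\|X\|_{2q}\|Y\|_{2p}$. If $\alpha>0$, apply Lemma 4 with $r=2p$ and $\vartheta=\alpha$, for which $s=2q/k$. Together with Lemma 5, this gives in all cases
$$h_q^q=q\big\||\mathcal H|^\alpha\chi_uY_k\big\|_2^2\le q\,\tau_{2p}^{2\alpha}\Big(\prod_{j=1}^k\csc^2\frac{\pi j}{2q}\Big)d_q^q. \tag{7}$$
For integer $q$, the product equals $4^{q-1}/q$. Hence $h_q\le4^{1/p}d_q$.

For general $q$, let $\ell(x):=-\log\sin(\pi x/2)$ on $(0,1]$, extended by zero to the right. This function is convex, has integral $\log2$, and satisfies $\ell(x)\ge\log\frac2{\pi x}$. Bounding each value by an average over an interval centered at it gives
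$$2\sum_{j=1}^k\ell(j/q)\le2q\int_{1/(2q)}^\infty\ell\le q\log4-\log\frac{4eq}\pi .$$

Next, $\tau_{2p}^{2\alpha}\le3$. For $q\ge2$, this follows from $\tau_{2p}^2\le2$. For $q<2$, we have $\alpha=q/p$ and $\tau_{2p}\le p/\sqrt2$, so $\log y\le y/e$ gives $2\alpha\log\tau_{2p}\le\sqrt2\,q/e<\log3$. The coefficient of $d_q^q$ in (7) is therefore at most $\frac{3\pi}{4e}4^q<4^q$.

***Proof of the upper bound.*** Since $\chi_uY_1=\iota_uM_+\iota_w^*$, Lemma 7 gives $d_q\le\|M_+\|_{2q}^2\le\omega^2$. The inequality $4\Gamma(q)\Gamma(q+1)\le9^q$ holds at $q=1$ and $q=6$, and hence between them by log-convexity. This settles $q\le6$.

For $q>6$, set $a:=\lfloor q/2\rfloor\ge3$ and $r:=2q/(q-a)\in(2,4]$.

**(Step 1) Duality.** On the complex block lower-triangular $m\times m$ matrices, define the positive semidefinite operator
$$\mathcal B\Phi:=\sum_tE_t\Phi(H_tH_t^\top)^{1/2}.$$
By Sion's minimax theorem, $d_q$ is the supremum of $\min_{X\in M+\mathcal L}\operatorname{Tr}(\Lambda XX^\top)$ over $\Lambda\succeq0$ with $\|\Lambda\|_p\le1$. By concavity, we may restrict to $\Lambda\succ0$.

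Write $\Lambda=\Phi^\top\Phi$ with $\Phi$ lower triangular. Since $\Phi\mathcal L=\mathcal L$, the inner minimum is $\|(\Phi M)_+\|_2^2=\sum_t\|E_t\Phi H_t\|_2^2=\|\mathcal B\Phi\|_2^2$. Thus
$$d_q\le\sup\big\{\|\mathcal B\Phi\|_2^2:\ \|\Phi\|_{2p}\le1\big\}. \tag{8}$$

**(Step 2) A high power of $\mathcal B$.** Let $\Phi_j:=\Phi\iota_u^*Y_j^*$, and let $\Delta$ be the triangular truncation $Y\mapsto\sum_tE_tY\mathbf 1_{\theta_t}$. Since $(H_tH_t^\top)^a=\iota_u^*Z_{\theta_t}^{2a}\iota_u$, identity (6) gives
$$\|\mathcal B^a\Phi\|_2^2=\sum_{j=0}^{2a}\operatorname{Tr}\big(\Delta(\Phi_j)\,\Theta\,\Phi_{2a-j}^*\big).$$

Define $r_j$ by $\frac1{r_j}=\frac1r+\frac j{2q}$. The operator $Y_j\chi_u$ equals $\chi_uY_j$ or $\chi_wY_j$, according to the parity of $j$. Since $2a\le q$, Lemma 7 gives
$$\|\Phi_j\|_{r_j}\le\|\Phi\|_r\,\omega^j/j!\qquad(0\le j\le2a).$$

The exponents $r_j$ and $r_{2a-j}$ are conjugate, and the larger lies in $[2,r]$. The projection $\Delta$ is self-adjoint and commutes with right multiplication by $\Theta$. We may therefore place it on the factor with the larger exponent. By (3) and Hölder's inequality,
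$$\|\mathcal B^a\Phi\|_2^2\le\tau_r\sum_{j=0}^{2a}\frac{\omega^{2a}}{j!\,(2a-j)!}\|\Phi\|_r^2=\tau_r\frac{(2\omega)^{2a}}{(2a)!}\|\Phi\|_r^2 .$$

**(Step 3) Taking the root.** Apply Lemma 4 to $\mathcal B^a$ with $\vartheta=1/a$, for which $s=2p$. By (8),
$$d_q^a\le\tau_r^3\,(2\omega)^{2a}/(2a)!\,.$$
Convexity of $\log\sec$ on $[0,\pi/4]$ gives $\tau_r=\sec\frac{\pi a}{2q}\le2^{a/q}$. With $b:=2a\ge6$, it remains to verify
$$32\,\Gamma(q)\Gamma(q+1)\le(9/4)^q\,(b!)^{2q/b}\qquad(b\le q\le b+2).$$

By log-convexity, it suffices to check the endpoints. At $q=b$, the inequality reads $32/b\le(9/4)^b$. At $q=b+2$, it follows from $(b!)^2\ge b^b$ and
$$32(1+1/b)^2(b+2)\le44(b+2)\le(9/4)^{b+2}.$$
Hence $d_q\le9h_q$.

***Proof of the bound for $q\le2$.*** Put $X:=M_+$, $X_t:=E_tX$ and $G_t:=X^\top E_{\le t}X$. Then $X_t=X_t\Pi_t$ and $\Pi_tG_{t-1}\Pi_t=\widetilde H_t^\top\widetilde H_t$. For a positive definite matrix, a compression of the inverse dominates the inverse of the compression. Hence, for $s>0$,
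$$\frac{\det(I+sG_t)}{\det(I+sG_{t-1})}=\det\big(I+sX_t(I+sG_{t-1})^{-1}X_t^\top\big)\ge\frac{\det(I+sH_t^\top H_t)}{\det(I+s\widetilde H_t^\top\widetilde H_t)}.$$

Take logarithms, sum over $t$, and subtract the result from the identity $s\operatorname{Tr}(X^\top X)=sh_1$. For $1<q<2$, there is a constant $c_q>0$ such that
$$\lambda^q=c_q\int_0^\infty\big(s\lambda-\log(1+s\lambda)\big)s^{-q-1}ds\qquad(\lambda\ge0).$$
Integration therefore gives $d_q^q\le\operatorname{Tr}(X^\top X)^q\le h_q^q$. The case $q=2$ follows by continuity.

Sharpness of the lower constant is proved in App. B. ∎

### A.4. Proof of Theorem 2

Completing squares writes the cost as
$$x_0^\top S_0x_0+\sum_t\Big(\|D_t^{1/2}(u_t+L_tx_t)\|^2+2w_t^\top S_{t+1}x_{t+1}-w_t^\top S_{t+1}w_t\Big).$$
Put $y:=Fu$ and $v_t:=D_t^{1/2}(u_t+L_ty_t)$. Setting $w=0$ shows that $u\mapsto v$ is an admissible factor $U$. The cost is thus $\|v-Mw\|^2$ plus a function of $w$.

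We have $y_{t+1}=\bar A_ty_t+B_tD_t^{-1/2}v_t$. Comparing the terms bilinear in $v_s$ and $w_k$, for $k\ge s$, shows that the corresponding block of $M^\top$ is
$$-S_{k+1}\bar A_k\cdots\bar A_{s+1}B_sD_s^{-1/2}.$$

Hence, apart from zero rows and columns, $H_t^\top=-\mathsf O_t\mathsf C_t$. Here $\mathsf O_t$ has block rows $S_{k+1}\bar A_k\cdots\bar A_{t+1}$ for $k\ge t$, and $\mathsf C_t$ has block columns $\bar A_t\cdots\bar A_{s+1}B_sD_s^{-1/2}$ for $s\le t$. The recursions give $\mathsf O_t^\top\mathsf O_t=O_t$ and $\mathsf C_t\mathsf C_t^\top=V_t$. Deleting the block column $s=t$ replaces $V_t$ by $\widetilde V_t$. ∎

### A.5. Proof of Theorem 3

Write $\operatorname{hank}(N):=\max_t\|E_{\le t}N\Pi_t\|_\infty$.

**(Step 1) Two norms.** Suppose that $N=N_+$ and $\operatorname{hank}(N)\le\beta$, and let $\delta>1$. We recall a proof of the Kaftal–Larson–Weiss estimate: some $X$ with $X_+=N$ satisfies
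$$\|X\|_\infty\le\delta\beta,\qquad\|X-N\|_2^2\le\|N\|_2^2/(\delta^2-1). \tag{9}$$

Scale so that $\delta\beta=1$, and put $N_t:=E_{\le t}N\Pi_t$. Define
$$\mathsf A:=\sum_tE_t(I-N_tN_t^\top)^{-1},\qquad\mathsf B:=(\mathsf AN)_+,\qquad X:=\mathsf A^{-1}\mathsf B .$$
The matrix $\mathsf A$ is block lower triangular, with positive definite block-diagonal part $\mathsf A_0$. Hence $X_+=N$.

Since $N_tN_s^\top=N_tN_t^\top E_{\le s}$ for $s\le t$, comparison of blocks gives $\mathsf A\mathsf A^\top-\mathsf B\mathsf B^\top=\mathsf A_0$. Thus $I-XX^\top=\mathsf A^{-1}\mathsf A_0\mathsf A^{-\top}\succ0$, and
$$\|X\|_2^2\le-\log\det(I-XX^\top)=\log\det\mathsf A_0\le\operatorname{Tr}(\mathsf A_0-I)\le\frac{\|N\|_2^2}{1-\delta^{-2}}.$$
Subtracting $\|N\|_2^2$ proves (9).

**(Step 2) All norms.** Let $M_\gamma$ be the Frobenius projection of $M_+$ onto the convex set $\{N:N=N_+,\ \operatorname{hank}(N)\le\gamma\}$. The error $e(\gamma):=\|M_+-M_\gamma\|_2$ is continuous, nonincreasing and eventually zero. For any $X'\in M+\mathcal L$, clipping its singular values at $\gamma$ and taking the noncausal part gives
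$$e(\gamma)^2\le\sum_i(s_i(X')-\gamma)_+^2. \tag{10}$$

Set $\gamma_0:=0$. While $e(\gamma_i)>0$, let $\gamma_{i+1}$ be the smallest $\gamma\ge2\gamma_i$ with $e(\gamma)\le e(\gamma_i)/2$. The sequence terminates. At each step, either $\gamma_{i+1}=2\gamma_i$ or $e(\gamma_{i+1})=e(\gamma_i)/2$. Hence every $\gamma\ge0$ admits an index $j$ with $\gamma_j\le2\gamma$ and $e(\gamma_j)\le2e(\gamma)$.

The difference $M_{\gamma_{i+1}}-M_{\gamma_i}$ has Hankel norm at most $\frac32\gamma_{i+1}$. Its Frobenius norm is at most $e(\gamma_i)$, because projections are nonexpansive. Let $X^i$ be the matrix that (9) provides for it with $\delta=7/6$, and put $X:=\sum_iX^i\in M+\mathcal L$.

Summing geometric series, and using the orthogonality of causal and noncausal parts, gives
$$\Big\|\sum_{i<j}X^i\Big\|_\infty\le\tfrac72\gamma_j\le7\gamma,\qquad\Big\|\sum_{i\ge j}X^i\Big\|_2^2\le\Big(1+\frac{144}{13}\Big)e(\gamma_j)^2\le49\,e(\gamma)^2 .$$
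By (5), (10) and (4), $\|X/7\|_r\le\|X'\|_r$ for $2<r<\infty$. The endpoints follow by continuity. Thus $\bar K:=K^o-U^{-1}X$ satisfies $\|C(\bar K)\|_q\le49d_q$ for all $q$.

**(Step 3) The full objective.** If $\|\widehat\Sigma-\sigma^2I\|_p\le r_2$, then every $C\succeq0$ satisfies
$$\max\{\sigma^2\|C\|_1,\ r_2\|C\|_q\}\le\operatorname{Tr}(\widehat\Sigma C)+r_2\|C\|_q\le\sigma^2\|C\|_1+2r_2\|C\|_q .$$
Therefore
$$r_1d_\infty+\max\{\sigma^2d_1,\ r_2d_q\}\le f^\star\le f(\bar K)\le49\big(\sigma^2d_1+r_1d_\infty+2r_2d_q\big).$$
The remaining claims follow from this chain and Theorem 1. ∎

## Appendix B. Sharpness of the Lower Constant

The case $q=1$ is immediate. Fix an integer $q\ge2$ and put $\alpha:=1/(2q)$. We use a power singularity, as in the classical extremal examples for the Riesz projection:
$$\xi(z):=(1-z)^{-1/2}(1-1/z)^{1/2-\alpha},\qquad|z|=1 .$$
Its modulus is $|1-z|^{-\alpha}$. For $k\ge0$, its Fourier coefficients (Böttcher and Silbermann, 2006, Chapter 6) are
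$$\xi_k=c\,\frac{\Gamma(k+\frac12)}{\Gamma(k+\frac32-\alpha)}\sim c\,k^{\alpha-1},\qquad c:=\frac{\Gamma(1-\alpha)}\pi .$$
In particular, they are positive. Let $X:=(\xi_{k-s})_{0\le s,k<T}$, with rows indexed by $u_s$ and columns by $w_k$.

**(Step 1) Realization by a system.** Take $n_x=2$, $n_u=1$, $A_t=0$ and $B_t=(1,0)^\top$. Let $x^{(i)}$ collect the $i$th components of $x_1,\dots,x_T$, and $w^{(i)}$ those of $w_0,\dots,w_{T-1}$. The cost
$$\|\epsilon x^{(1)}-\epsilon^{-1}Xx^{(2)}\|^2+(1-\epsilon^2)\|u\|^2$$
gives $D=I$ and $Mw=Xw^{(2)}-\epsilon^2w^{(1)}$. Both $d_q$ and $h_q$ are continuous in $M$. Letting $\epsilon\to0$, it suffices to treat $M=X$.

**(Step 2) An upper bound on $d_q$.** Split $\xi$ according to whether $|\arg z|>1/T$. Interpolation between $r=2$ and $r=\infty$ shows that a $T\times T$ Toeplitz matrix has Schatten $r$-norm at most $T^{1/r}$ times the $L^r$ norm of its symbol. The outer part thus contributes at most $T^\alpha(\pi^{-1}\log T+O(1))^\alpha$ to $\|X\|_{2q}$.

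The inner part has entries $O(T^{\alpha-1})$, and hence Frobenius norm $O(T^\alpha)$. Therefore
$$d_q^q\le\|X\|_{2q}^{2q}\le(1+o(1))\,\pi^{-1}T\log T .$$

**(Step 3) A lower bound on $h_q$.** Let $y^\top$ be the row that $H_t$ adds to $\widetilde H_t$. By convexity of the trace power, the $t$th summand of $h_q^q$ is at least $q\,y^\top(\widetilde H_t^\top\widetilde H_t)^{q-1}y$.

All entries are nonnegative, so we may discard terms. With $L:=\min\{t,T-1-t\}$, the summand is at least $q\|\mathsf H_L^{q-1}\mathsf y_L\|^2$, where
$$\mathsf H_L:=(\xi_{i+k})_{i,k=1}^L,\qquad\mathsf y_L:=(\xi_k)_{k=1}^L .$$

Fix $\kappa>1$. In the $i$th entry of $\mathsf H_L^{q-1}\mathsf y_L$, for $i\le L/\kappa$, retain only the summation indices in $[i/\kappa,\kappa i]$. What remains does not depend on $L$. It is a Riemann sum, equal to $(I_\kappa+o(1))\,i^{-1/2}$ as $i\to\infty$. As $\kappa\to\infty$, the constants $I_\kappa$ increase to
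$$I=c^q\int_{(0,\infty)^{q-1}}s_1^{\alpha-1}\prod_{j=1}^{q-1}(s_j+s_{j+1})^{\alpha-1}\,ds_1\cdots ds_{q-1},\qquad s_q:=1 .$$
Successive beta integrals and the reflection formula give
$$I=c^q\prod_{j=1}^{q-1}\frac{\Gamma(j\alpha)\,\Gamma(1-(j+1)\alpha)}{\Gamma(1-\alpha)}=\frac1{\sqrt\pi}\prod_{j=1}^{q-1}\csc\frac{\pi j}{2q}=\frac{2^{q-1}}{\sqrt{\pi q}}.$$

The $t$th summand is thus at least $(qI_\kappa^2-o(1))\log L$ as $L\to\infty$. Summing over $t$ and then letting $\kappa\to\infty$ yields
$$\liminf_{T\to\infty}\frac{h_q^q}{T\log T}\ge\frac{4^{q-1}}\pi .$$
Together with Step 2, this gives $\limsup_{T\to\infty}d_q/h_q\le4^{-1/p}$, which completes the proof of Theorem 1. ∎
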